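# How Many Solutions Can a MinRank Instance Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhargava, Schulman and Sivan decompose a tensor satisfying Kruskal's condition by listing the matrices of least rank in an affine space of slices. When this space has dimension $d$ and the least rank is $\rho$, their list has exactly $\binom{d+\rho}{d}$ entries. We ask how long the list can be for an arbitrary tensor, provided that it is finite. Bézout's theorem gives the upper bound $(1+\rho)^d$.

We show that the answer is $(1+\Theta(\rho/\sqrt d))^d$, with no restriction on the size of the matrices. In particular, the largest finite number of rank-one matrices in a $d$-dimensional affine space is $2^{\Theta(\sqrt d)}$. The proof is constructive. It solves every complex MinRank instance in time polynomial in this count and the input size, which is subexponential in $d$ whenever $\rho=o(\sqrt d)$. Over $\mathbb F_q$ we obtain time $q^{O(\rho\sqrt d)}$. Consequently, an $r$-term tensor with one full-rank component, rather than the two required by Jennrich's algorithm, can be decomposed in time $2^{O(\sqrt r)}$. Over a fixed finite field, the exponents $\sqrt r$ and (for each fixed $\rho$) $\rho\sqrt d$ are optimal under the randomized Exponential Time Hypothesis.

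## 1 Introduction

A 3-way tensor can be studied through the linear combinations of its slices. Given slices $M_0,\dots,M_d\in\mathbb F^{n\times n}$, padded with zeros if they are not square, consider
$$M(z)=M_0+z_1M_1+\dots+z_dM_d .$$
The *MinRank problem* asks for $\mathrm{MinRank}(M)=\min_z\operatorname{rank}M(z)$ and for the points attaining it, which we call *minimizers*. The problem is NP-hard [BFS99]. It is a standard hardness assumption in cryptography [GC00, BBC+20] and a subroutine in tensor decomposition [JLV23].

Bhargava, Schulman and Sivan [BSS26] base an algorithmic proof of Kruskal's theorem on the minimizers. Let $T=\sum_{j=1}^r u_j\otimes v_j\otimes w_j$, and call the matrices $U,V,W$ with these columns its *components*. Assume that they satisfy Kruskal's condition, and project a mode of Kruskal rank $d+1$ to dimension $d+1$. The least rank of $M(z)$ is then $\rho=r-d$, and the minimizers are the vertices of an arrangement of $r$ hyperplanes in general position [BSS26, Theorem 4.2]. Their number is
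$$\binom rd=\binom{d+\rho}{d}.\tag{1}$$
They are found by solving the system of $(\rho+1)$-minors in time $r^{O(d)}$.

Both (1) and this running time involve only $d$ and $\rho$, so it is natural to drop the Kruskal condition and keep these two parameters.

> *How many minimizers can an arbitrary instance have, if it has finitely many? How quickly can they be found?*

Let $N(d,\rho)$ be the largest finite number of minimizers of a complex instance with $d$ variables and least rank $\rho$, over all matrix sizes. The minors have degree at most $\rho+1$, so $N(d,\rho)\le(1+\rho)^d$ by Bézout's theorem. Already for $\rho=1$, this leaves a gap between $d+1$ and $2^d$. The degree of the variety of matrices of rank at most $\rho$ does not close the gap, because it grows exponentially with $n$. We know of no previous work on this extremal question.

### 1.1 Our contribution

Write $\mathcal S_\rho=\{z:\operatorname{rank}M(z)=\rho\}$. Let $\mathrm{PP}(d,\rho)$ be the number of *plane* partitions with exactly $d$ parts, each at most $\rho+1$. The Kruskal count (1) is the number of *ordinary* partitions with the same constraints.

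**Theorem 1.1 (Number of minimizers).** *Let $d,\rho\ge1$. For every instance with $d$ variables over an algebraically closed field, $\mathcal S_\rho$ has at most $\mathrm{PP}(d,\rho)$ isolated points. Moreover,*
$$\Big(1+\frac{\rho}{5\sqrt d}\Big)^d\le N(d,\rho)\le \mathrm{PP}(d,\rho)\le\Big(1+\frac{340\,\rho}{\sqrt d}\Big)^d .$$

Thus Kruskal tensors are far from extremal, and Bézout's bound is far from tight:

| | Kruskal tensors | $N(d,\rho)$ | Bézout |
|---|---|---|---|
| $\rho=1$ | $d+1$ | $2^{\Theta(\sqrt d)}$ | $2^d$ |
| $\rho=\sqrt d$ | $2^{\Theta(\sqrt d\log d)}$ | $2^{\Theta(d)}$ | $2^{\Theta(d\log d)}$ |
| $\rho=d$ | $2^{\Theta(d)}$ | $d^{(1/2+o(1))d}$ | $d^{(1+o(1))d}$ |

The same saving is available algorithmically. Over $\mathbb C$ we use the complex version of the model in [BSS26, Siv26]. Arithmetic has unit cost, univariate polynomials are solved exactly in polynomial time, and random numbers come from an absolutely continuous distribution. Over finite fields we use Turing machines.

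**Theorem 1.2 (Worst-case MinRank).** *Given any instance $M$ and $\rho\ge1$, a randomized algorithm finds $z$ with $\operatorname{rank}M(z)\le\rho$, or reports that there is none, with the following guarantees.*

1. *Over $\mathbb C$, it succeeds with probability 1 in time*
$$(1+\rho/\sqrt d)^{O(d)}\operatorname{poly}(n)\le 2^{O(\rho\sqrt d)}\operatorname{poly}(n).$$
*If $\mathrm{MinRank}(M)\le\rho$ and there are finitely many minimizers, it lists all of them.*
2. *Over $\mathbb F_q$, it succeeds with probability at least $2/3$ in time $q^{O(\rho\sqrt d)}\operatorname{poly}(n)$.*

By Theorem 1.1, the time in Item 1 is polynomial in $n$ and the worst-case output size $N(d,\rho)$.

Jennrich's algorithm requires two components of full column rank. Theorem 1.2 handles tensors with only one, and assumes neither uniqueness nor anything about the other two components.

**Theorem 1.3 (One full-rank component).** *Work over $\mathbb C$ or a fixed finite field. Let $T$ be a 3-way tensor whose slices along some mode span a space of dimension $r$. In randomized time $2^{O(\sqrt r)}$ times a polynomial in the input size, one can decide whether $\operatorname{rank}T=r$, and if so find a rank decomposition. In particular, this time suffices for every tensor that has an $r$-decomposition with one component of full column rank.*

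**Theorem 1.4 (Optimality).** *Assume the randomized Exponential Time Hypothesis. There is an absolute constant $\eta>0$ such that the following hold over every field, for randomized Turing machines and inputs with small integer entries.*

1. *For no fixed $\rho\ge1$ can one decide $\mathrm{MinRank}(M)\le\rho$ in time $2^{\eta\rho\sqrt d}\operatorname{poly}(n)$.*
2. *The decision problem of Theorem 1.3 cannot be solved in time $2^{\eta\sqrt r}$ times a polynomial.*

Two questions remain open. We do not determine the constant in $N(d,1)=2^{\Theta(\sqrt d)}$. Also, for real instances our results concern the minimizers that are isolated over $\mathbb C$, as does the solver in [BSS26]. They do not cover points that are isolated only in the real locus.

### 1.2 Related Work

The closest counting result is due to Hauenstein, Safey El Din, Schost and Vu [HSSV21]. They bound and compute the isolated zeros of the *maximal* minors of a polynomial matrix, when the number of variables equals the expected codimension. For linear entries this is the format $(\rho+1)\times(\rho+d)$, and their bound equals (1). Theorem 1.1 allows minors of any size and arbitrarily overdetermined systems.

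The fast MinRank algorithms that we know of assume something about the instance. Algebraic attacks are analyzed under genericity hypotheses [FSS10, BBC+20], and polynomial-time recovery of rank-one matrices is known for generic planted subspaces [JLV23, DWW25]. The kernel attack of Goubin and Courtois [GC00] costs about $q^{\rho\lceil d/n\rceil}$ if the linear equations it produces are independent. Our finite-field algorithm starts from that attack and removes the assumption. Barak, Kothari and Steurer [BKS17] give a worst-case $\exp(\tilde O(\sqrt n))$ algorithm for a different problem, that of finding a rank-one matrix *approximately* in a real subspace.

For tensors, the vertex set behind (1) also appears in the algorithm of Domanov and De Lathauwer [DL14]. Sivan [Siv26] has since achieved polynomial time under the Kruskal and Lovitz–Petrov conditions. The problem in Theorem 1.3, known as the rank-one basis problem [NSU17], assumes neither condition. The best worst-case bound we know for it is Yang's deterministic $q^{\min(r,n)}$ over $\mathbb F_q$, where $n$ is the shortest side of the tensor [Yan25]. This is exponential in $r$ when $n=\Omega(r)$.

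Several of our tools are classical.

- Lemma 4.1 is a form of bipartite algebraic shifting; see [KNN16].
- Lemma 4.2 uses deformation to the normal cone and the dynamic view of excess intersections [Ful98, Chapters 5 and 11].
- Lemma 4.3 is a known degree bound for ladder determinantal varieties [HT92, KMY09]. We include a short proof.
- Section 5.2 uses the maximal-rank argument of Flanders [Fla62], and compares average with generic rank as in [CM21].
- Section 6.2 uses the decomposition of the cube into induced matchings; see [FHS17].

## 2 Proof Overview

After a change of bases, the leading $\rho\times\rho$ block of $M(z)$ is invertible at each isolated point of $\mathcal S_\rho$. These points are then isolated zeros of the Schur complement $\Phi(z)$. This gives $(n-\rho)^2$ equations in $d$ unknowns. The usual way to obtain a square system is to take $d$ random linear combinations. That destroys the determinantal structure and leads to Bézout's bound.

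Instead, we keep $d$ *entries* of $\Phi$ that form a Young diagram $\lambda$. This smaller system may vanish on a large set through the point we want, but the point can still be recovered as a limit.

**Step 1. Choose a diagram.** In generic row and column bases, every $d$-dimensional space of matrices has some Young diagram of entries as a coordinate system. We apply this to a tangent space of the cone of directions in which $\Phi(z)$ approaches $0$ as $z$ approaches an isolated zero $z^*$.

**Step 2. Perturb.** For this diagram and a generic vector $g$, the system $\Phi(z)_\lambda=\varepsilon g$ has a solution tending to $z^*$ as $\varepsilon\to0$. This holds even when $z^*$ is a degenerate zero.

**Step 3. Count.** The solutions of the perturbed system form a curve in a linear section of a ladder determinantal variety. Its degree is bounded by a count of plane partitions of shape $\lambda$, which does not depend on $n$. Summing over $\lambda$ gives $\mathrm{PP}(d,\rho)$.

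The square root appears because there are only $2^{O(\sqrt d)}$ diagrams with at most $d$ cells, and each of our plane partitions is a stack of $\rho+1$ of them. The complex algorithm computes the curves of Step 3 and intersects them with $\varepsilon=0$.

### 2.1 Outline of the paper

Section 3 fixes notation and states the results we cite. Section 4 proves the counting theorem, and Section 5 gives the algorithms. Section 6 treats tensor decomposition and optimality. The numerical estimates are in the Appendix.

## 3 Preliminaries

**Definition 3.1 (Diagrams and fillings).** *A Young diagram is a finite set $\lambda$ of cells $(i,j)$, with $i,j\ge1$, that is closed under decreasing either coordinate. A $\rho$-filling is a map $\pi:\lambda\to\{0,\dots,\rho\}$ that weakly increases along rows and columns. We write $\mathrm{pp}(\lambda,\rho)$ for the number of $\rho$-fillings.*

The map $\pi\mapsto\rho+1-\pi$ turns fillings into plane partitions, so
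$$\mathrm{PP}(d,\rho)=\sum_{|\lambda|=d}\mathrm{pp}(\lambda,\rho).$$
Filling new cells with $\rho$ shows that $\mathrm{pp}(\mu,\rho)\le\mathrm{pp}(\lambda,\rho)$ for $\mu\subseteq\lambda$. Extending the first row in this way shows that $\mathrm{PP}$ is monotone in $d$, and it is clearly monotone in $\rho$. For a matrix $H$, let $H_\lambda\in\mathbb F^\lambda$ be the vector of its entries in $\lambda$.

**Definition 3.2 (Schur complement).** *For $X=\begin{pmatrix}A&B\\C&D\end{pmatrix}$ with $A$ invertible of size $\rho\times\rho$, put $\operatorname{Sch}(X)=D-CA^{-1}B$.*

We have $\operatorname{rank}X=\rho+\operatorname{rank}\operatorname{Sch}(X)$.

A property holds *generically* if it holds outside a proper algebraic subset. Over an algebraically closed field, the generic fiber of a morphism $X\to Y$ of irreducible varieties is nonempty of pure dimension $\dim X-\dim Y$ if the morphism is dominant, and empty otherwise. The *degree* of an algebraic set is the sum of the degrees of all its irreducible components.

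**Lemma 3.3 (Heintz [Hei83]).** *Degree does not increase under intersection with an affine subspace, under preimage by an affine map, or under taking the closure of the image by an affine map.*

**Theorem 3.4 (Giusti–Lecerf–Salvy [GLS01, Theorem 1], special case).** *Let $f_1,\dots,f_d,h\in\mathbb C[z_1,\dots,z_d]$ have degree at most $\Delta$ and be given by a straight-line program of length $L$. Suppose that for every $s\le d$:*

- *the set $\{f_1=\dots=f_s=0,\ h\ne0\}$ is nonempty and its closure has degree at most $\delta$;*
- *the Jacobian of $f_1,\dots,f_s$ has rank $s$ on this set.*

*Then a univariate parametrization of $\{f_1=\dots=f_d=0,\ h\neq0\}$ can be computed in $\operatorname{poly}(d,L,\Delta,\delta)$ operations. The algorithm is correct for generic random choices.*

In our model, such a parametrization yields the list of solutions.

**Lemma 3.5 (Schwartz–Zippel with multiplicities [DKSS13]).** *A nonzero polynomial of degree $s$ over $\mathbb F_q$ has expected order of vanishing at most $s/q$ at a uniformly random point.*

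## 4 Counting the minimizers

In this section $\mathbb F$ is algebraically closed. If $n\le\rho$, then $\mathcal S_\rho$ is open and has no isolated points. We therefore assume $a:=n-\rho\ge1$, and all diagrams lie in $[a]\times[a]$.

### 4.1 Step 1: choosing a diagram

**Lemma 4.1.** *For every $d$-dimensional subspace $\mathcal T\subseteq\mathbb F^{a\times a}$, there is a Young diagram $\lambda$ with $d$ cells such that, for generic $P,Q\in\mathbb F^{a\times a}$, the map $H\mapsto(PHQ)_\lambda$ is an isomorphism $\mathcal T\to\mathbb F^\lambda$.*

*Proof.* Treat the rows $p_i$ of $P$ and the columns $q_j$ of $Q$ as vectors of indeterminates, and let $\mathbb K=\mathbb F(P,Q)$. Fix a basis $H_1,\dots,H_d$ of $\mathcal T$, and put
$$f_{ij}=(p_iH_1q_j,\dots,p_iH_dq_j)\in\mathbb K^d .$$
These vectors span $\mathbb K^d$, since $P$ and $Q$ are invertible over $\mathbb K$. Read the cells row by row. Let $\lambda$ consist of the cells whose vector is outside the span of the earlier vectors. Then $|\lambda|=d$, and $\det(f_{ij})_{(i,j)\in\lambda}$ is a nonzero polynomial in $P,Q$.

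It remains to show that $\lambda$ is a Young diagram. If $(i,j)\notin\lambda$, then
$$f_{ij}\in\operatorname{span}\big(\{f_{i'j'}:i'<i\}\cup\{f_{ij'}:j'<j\}\big).$$
Apply the automorphism of $\mathbb K$ that exchanges $q_j$ and $q_{j+1}$. It permutes the spanning vectors, so $(i,j+1)\notin\lambda$. The automorphism exchanging $p_i$ and $p_{i+1}$ sends every spanning vector to one that precedes $f_{i+1,j}$, so $(i+1,j)\notin\lambda$. □

### 4.2 Step 2: a curve through every isolated zero

**Lemma 4.2.** *Let $\Omega\subseteq\mathbb F^d$ be open, let $\Phi:\Omega\to\mathbb F^{a\times a}$ be a regular map, and let $z^*$ be an isolated zero of $\Phi$. There is a Young diagram $\lambda$ with $d$ cells such that the following hold for generic $P,Q$.*

1. *For generic $g\in\mathbb F^\lambda$, the point $(z^*,0)$ lies in the closure of*
$$E=\{(z,\varepsilon):z\in\Omega,\ \varepsilon\ne0,\ (P\Phi(z)Q)_\lambda=\varepsilon g\}.$$
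2. *The map $z\mapsto(P\Phi(z)Q)_\lambda$ is dominant.*

*Proof.* Let $\Gamma$ be the closure in $\Omega\times\mathbb F\times\mathbb F^{a\times a}$ of the graph
$$\{(z,\varepsilon,\Phi(z)/\varepsilon):z\in\Omega,\ \varepsilon\ne0\}.$$
It is irreducible of dimension $d+1$, and its points $(z,\varepsilon,H)$ satisfy $\Phi(z)=\varepsilon H$.

Put $\Gamma_0=\Gamma\cap\{\varepsilon=0\}$. Since $(z^*,\varepsilon,0)\in\Gamma$ for all $\varepsilon\neq0$, we have $(z^*,0,0)\in\Gamma_0$. By the principal ideal theorem, $\Gamma_0$ has pure dimension $d$. Take a component of $\Gamma_0$ through $(z^*,0,0)$. Its projection to $\Omega$ is an irreducible subset of $\Phi^{-1}(0)$ containing the isolated point $z^*$, so it equals $\{z^*\}$. The component is therefore
$$\{z^*\}\times\{0\}\times Y,\qquad Y\subseteq\mathbb F^{a\times a}\text{ irreducible of dimension }d.$$

Apply Lemma 4.1 to the tangent space of $Y$ at a smooth point, obtaining $\lambda$. For generic $P,Q$, the map $Y\to\mathbb F^\lambda$ given by $H\mapsto(PHQ)_\lambda$ has bijective differential at that point, so it is dominant. Hence
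$$\psi:\Gamma\to\mathbb F^\lambda,\qquad\psi(z,\varepsilon,H)=(PHQ)_\lambda$$
is dominant too. For generic $g$, the fiber $\psi^{-1}(g)$ has three properties:

- it has pure dimension 1;
- it contains a point $(z^*,0,H)$ with $H\in Y$;
- it meets $\Gamma_0$ in a finite set, because $\dim\Gamma_0=d$.

So some irreducible curve in the fiber passes through $(z^*,0,H)$ and has $\varepsilon\ne0$ at all but finitely many points. The points with $\varepsilon\neq0$ project into $E$, which proves Item 1.

The function $\varepsilon$ is nonconstant on this curve. Thus the image of the map in Item 2 contains infinitely many multiples of $g$, and its closure contains $g$. Since $g$ was generic, Item 2 follows. □

### 4.3 Step 3: the degree of the curve

Let $X_\lambda\subseteq\mathbb F^{n\times n}$ be the closure of $\{X:\det A\ne0,\ \operatorname{Sch}(X)_\lambda=0\}$. The equations express $|\lambda|$ entries as functions of the others. Hence $X_\lambda$ is an irreducible cone of codimension $|\lambda|$.

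**Lemma 4.3.** $\deg X_\lambda\le\mathrm{pp}(\lambda,\rho)$.

*Proof.* For $(i,j)\in\lambda$, the submatrix on the rectangle $[\rho+i]\times[\rho+j]$ has rank at most $\rho$ on $X_\lambda$. Call $\rho+1$ cells a *chain* if they lie in one such rectangle and increase strictly in both coordinates. Use the lexicographic term order that reads the variables row by row. The product of the variables in a chain is then the leading term of a minor vanishing on $X_\lambda$.

These squarefree monomials generate an ideal $J$ contained in the initial ideal of $X_\lambda$. Its zero set is the union of the coordinate subspaces $\{x_c=0\text{ for }c\in Z\}$, where $Z$ ranges over the sets of cells meeting every chain. The Hilbert function of $X_\lambda$ is at most that of this union. It therefore suffices to show that every such $Z$ has at least $|\lambda|$ cells, and that at most $\mathrm{pp}(\lambda,\rho)$ of them have exactly $|\lambda|$.

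Consider a diagonal $\{j-i=\text{const}\}$ containing $t\ge1$ cells of $\lambda$. Call its first $t+\rho$ cells its *segment*. Any $\rho+1$ cells of the segment form a chain, so $Z$ contains at least $t$ cells of the segment. Summing over diagonals gives $|Z|\ge|\lambda|$.

Suppose that equality holds. Then $Z$ lies in the segments, and each segment has exactly $\rho$ *free* cells, meaning cells outside $Z$. If $(i,j)$ is the $s$-th cell of $\lambda$ on its diagonal, write the $s$-th cell of $Z$ on that diagonal as $(i+\pi_{ij},j+\pi_{ij})$. The number $\pi_{ij}\in\{0,\dots,\rho\}$ counts the free cells before it. The array $\pi$ determines $Z$, and we claim that it is a filling.

Suppose that $p:=\pi_{i,j+1}<\pi_{ij}$. The diagonal of $(i,j)$ has $s+p$ cells up to and including $(i+p,j+p)$. At most $s-1$ of them lie in $Z$, so at least $p+1$ are free. The segment of $(i,j+1)$ has $\rho-p\ge1$ free cells after $(i+p,j+1+p)$. Together these give a chain avoiding $Z$, a contradiction. The argument for columns is symmetric. □

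### 4.4 Proof of Theorem 1.1

There are finitely many isolated points in $\mathcal S_\rho$. Multiply $M$ on both sides by generic invertible matrices, so that its leading block $A(z)$ is invertible at all of them. They are now isolated zeros of $\Phi(z)=\operatorname{Sch}(M(z))$ on $\Omega=\{\det A(z)\ne0\}$.

Next replace $M$ by $\operatorname{Diag}(I,P)\,M\operatorname{Diag}(I,Q)$, which replaces $\Phi$ by $P\Phi Q$. Choose $P,Q$ invertible and generic for Lemma 4.2 at all the isolated points simultaneously. For each diagram $\lambda$ with $d$ cells, choose a generic $g\in\mathbb F^\lambda$ and define
$$E_\lambda=\{(z,\varepsilon):z\in\Omega,\ \varepsilon\ne0,\ \Phi(z)_\lambda=\varepsilon g\},\qquad L_\lambda=\{z:(z,0)\in\overline{E_\lambda}\},\tag{2}$$
where the closure is taken in $\mathbb F^{d+1}$. By Lemma 4.2, every isolated point of $\mathcal S_\rho$ lies in some $L_\lambda$.

The set $E_\lambda$ is a generic fiber of $(z,\varepsilon)\mapsto\Phi(z)_\lambda/\varepsilon$, so it is empty or has pure dimension 1. No component of its closure lies in $\{\varepsilon=0\}$. Hence $L_\lambda$ is finite.

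Let $G$ be the $n\times n$ matrix with $g$ in the cells $\lambda$ of its lower right block and zeros elsewhere. Then $E_\lambda$ is an open subset of the preimage of $X_\lambda$ under the affine map $(z,\varepsilon)\mapsto M(z)-\varepsilon G$. Its closure is a union of components of that preimage. Lemmas 3.3 and 4.3 give
$$|L_\lambda|\le\deg\overline{E_\lambda}\le\mathrm{pp}(\lambda,\rho).\tag{3}$$
Summing over $\lambda$ proves the bound $\mathrm{PP}(d,\rho)$. The two outer inequalities of the theorem are Lemmas A.1 and A.2. □

Restricting $M$ to a generic affine subspace of dimension $e$ extends the theorem to components of positive dimension.

**Corollary 4.4.** *For $e\geq1$, the components of $\overline{\mathcal S_\rho}$ of codimension $e$ have total degree at most $\mathrm{PP}(e,\rho)$, regardless of $d$ and $n$.*

## 5 The MinRank algorithms

### 5.1 Complex instances

---

**Algorithm ISOLATE**

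**Input:** $M(z)$ and $\rho\ge1$.

1. Make the two changes of bases of Section 4.4, using random matrices.
2. For every diagram $\lambda$ with $d$ cells such that the Jacobian of $\Phi_\lambda$ is nonsingular at a random point:
   - (a) Put $\delta=\mathrm{pp}(\lambda,\rho)$. Draw random $g\in\mathbb C^\lambda$ and $\varepsilon_1,\dots,\varepsilon_{\delta^2+1}\in\mathbb C$.
   - (b) Solve $\Phi(z)_\lambda=\varepsilon_jg$ on $\Omega$ for each $j$.
   - (c) Compute $L_\lambda$ from these solutions by interpolation.

**Output:** the points of $\bigcup_\lambda L_\lambda$ at which $M$ has rank $\rho$.

---

**Lemma 5.1.** *With probability 1, ISOLATE runs in time $\operatorname{poly}(n,\mathrm{PP}(d,\rho))$ and outputs a subset of $\mathcal S_\rho$ containing all its isolated points.*

*Proof.* **Correctness:** Almost surely, the Jacobian test keeps exactly the diagrams for which $\Phi_\lambda$ is dominant. By Lemma 4.2, the sets $L_\lambda$ for these diagrams contain all the isolated points. It remains to implement Steps (b) and (c).

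**Step (b):** The vector $w=\varepsilon_jg$ is almost surely generic. List the cells $c_1,\dots,c_d$ of $\lambda$ row by row, and set
$$h=\det A(z),\qquad f_s=h\cdot\big(\Phi(z)_{c_s}-w_{c_s}\big).$$
Each $f_s$ is a $(\rho+1)$-minor of $M(z)$ minus a multiple of $h$. It has degree at most $\rho+1$ and a straight-line program of polynomial length.

Every prefix $\mu=\{c_1,\dots,c_s\}$ is a Young diagram, and $\Phi_\mu$ is dominant. By generic smoothness, $\{f_1=\dots=f_s=0,\ h\ne0\}$ is nonempty and the Jacobian has rank $s$ on it. This set is open in an affine preimage of $X_\mu$, so its closure has degree at most $\mathrm{pp}(\mu,\rho)\le\delta$. Theorem 3.4 therefore applies.

**Step (c):** Let $\mathcal C$ be the union of the components of $\overline{E_\lambda}$ on which $\varepsilon$ is nonconstant. The other components do not meet $\{\varepsilon=0\}$. Almost surely, all sample points from Step (b) lie on $\mathcal C$, and every component of $\mathcal C$ contains a sample over each $\varepsilon_j$.

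Let $\ell(z)$ be a random linear form. The curve $\mathcal C$ has finitely many points at infinity, and almost surely none of them satisfies $\ell=\varepsilon=0$. The projection $(z,\varepsilon)\mapsto(\ell(z),\varepsilon)$ is then finite on $\mathcal C$. By (3), its image is a closed plane curve $\{F=0\}$ of degree at most $\delta$, where we take $F$ squarefree. The roots of $F(\cdot,0)$ form exactly the set $\ell(L_\lambda)$.

Each component of the plane curve contains $\delta^2+1$ distinct projected samples. By Bézout's theorem, $F$ is up to scale the nonzero polynomial of least degree vanishing on all the projected samples. Linear algebra and root finding thus give $\ell(L_\lambda)$.

Do this for random forms $\ell_0,\dots,\ell_d$ and for the sums $\ell_0+\ell_i$, $i\geq1$. For $p,p',p''\in L_\lambda$, almost surely
$$\ell_0(p)+\ell_i(p')=(\ell_0+\ell_i)(p'')\iff p=p'=p''.$$
We can therefore match each value $\ell_0(p)$ with $\ell_1(p),\dots,\ell_d(p)$ and recover $p$.

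**Time complexity:** The number of diagrams, and each of $\delta$, $d$ and $\rho$, is at most $\mathrm{PP}(d,\rho)$. □

*Proof of Theorem 1.2, Item 1.* Test for rank 0 by solving a linear system. Then consider $\rho'=1,\dots,\rho$ in order. For each $e=0,\dots,d$, run ISOLATE with target $\rho'$ on a random affine subspace of dimension $e$. For $e=0$, this means evaluating the rank at a random point.

If $\mathcal S_{\rho'}$ is nonempty of dimension $d-e$, the subspace almost surely meets it in a nonempty finite set, which ISOLATE returns. So the first successful $\rho'$ is $\mathrm{MinRank}(M)$. If there are finitely many minimizers, the run with $e=d$ lists them all. The time bound follows from the monotonicity of $\mathrm{PP}$ and Theorem 1.1. □

### 5.2 Finite fields

Over $\mathbb F_q$ we guess kernel vectors of a solution, as in [GC00]. Each guess imposes linear equations on the unknowns. Within about $\sqrt d$ guesses, we reach a stage at which a further kernel vector would impose only $O(\sqrt d)$ new equations. We show that at this stage the search can be completed inside a space of dimension $O(\sqrt d)$.

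Put $k=d+1$ and $t=\lceil\sqrt k\rceil$, and write $M(y)=\sum_{i=0}^dy_iM_i$. Let $\mathbb K=\mathbb F_{q^e}$ be the smallest extension with at least $2k$ elements. Then $e=O(t)$.

---

**Algorithm KERNEL** (one trial)

1. Draw uniformly $x_1,\dots,x_t\in\mathbb F_q^n$, $x\in\mathbb K^n$ and $j\in\{0,\dots,t-1\}$.
2. Compute $L_j=\{y\in\mathbb K^k:M(y)x_1=\dots=M(y)x_j=0\}$ and
$$L'=\{y\in L_j:M(y)x=0\},\qquad \mathcal W=\{M(y)x:y\in L_j\}.$$
Stop if $\dim\mathcal W>4t$.
3. Compute $\mathcal V=\{v\in\mathbb F_q^n:M(y)v\in\mathcal W\text{ for all }y\in L'\}$.
4. For each $\mathbb F_q$-subspace $\mathcal W'\subseteq\mathcal W\cap\mathbb F_q^n$ with $\dim\mathcal W'\le\rho-\operatorname{codim}\mathcal V$, solve the linear system
$$y\in\mathbb F_q^k,\qquad y_0=1,\qquad M(y)\mathcal V\subseteq\mathcal W'.$$
Output any solution found.

---

*Proof of Theorem 1.2, Item 2.* **Soundness:** Every output satisfies $\operatorname{rank}M(y)\le\operatorname{codim}\mathcal V+\dim\mathcal W'\le\rho$.

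**Completeness:** Let $y^*$ be a solution with $y^*_0=1$, and put $K=\ker M(y^*)\subseteq\mathbb F_q^n$. With probability at least $q^{-\rho(t+e)}$, all the $x_i$ lie in $K$ and $x$ lies in $K\otimes\mathbb K$. Condition on this event. The vectors are then independent and uniform in these spaces, and $j$ is still uniform.

For $v\in K\otimes\mathbb K$, let $\beta_i(v):L_i\to\mathbb K^n$ be the map $y\mapsto M(y)v$. It is a matrix of linear forms in $v$, defined over $\mathbb F_q$. Let $s_i\le k$ be its rank over the field of rational functions.

A nonzero $s_i\times s_i$ minor vanishes at $v$ to order at least $s_i-\operatorname{rank}\beta_i(v)$. Also, $\operatorname{rank}\beta_i(x_{i+1})=\dim L_i-\dim L_{i+1}$. Lemma 3.5 gives
$$\mathbb E\big[\dim L_i-\dim L_{i+1}\mid x_1,\dots,x_i\big]\ge(1-1/q)s_i\ge s_i/2 .$$
Summing over $i<t$ yields $\sum_i\mathbb E[s_i]\le2k$, so $\mathbb E[s_j]\le2t$. By Markov's inequality, $s_j\le4t$ with probability at least $1/2$. Given $j$ and the $x_i$, we have $\operatorname{rank}\beta_j(x)=s_j$ with probability at least $1/2$, because $|\mathbb K|\ge2k$.

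Suppose that both events occur. The map $\beta_j(x)$ has kernel $L'$ and image $\mathcal W$, so the trial passes Step 2. For every $v\in K$, the map $\beta_j(v)$ sends $L'$ into $\mathcal W$. Otherwise, in suitable bases, some $(s_j+1)$-minor of $\beta_j(x+\tau v)$ would have a nonzero linear term in $\tau$, contrary to the definition of $s_j$. Thus $K\subseteq\mathcal V$.

Since $y^*\in L'$, the space $\mathcal W'=M(y^*)\mathcal V$ lies in $\mathcal W\cap\mathbb F_q^n$. Its dimension is $\dim\mathcal V-\dim K\le\rho-\operatorname{codim}\mathcal V$. Step 4 therefore tries this space, and its system has the solution $y^*$.

**Time complexity:** The space $\mathcal W\cap\mathbb F_q^n$ has dimension at most $4t$, so Step 4 can enumerate its subspaces using at most $q^{4t\rho}$ spanning tuples. A trial succeeds with probability at least $\frac14q^{-\rho(t+e)}$. Repeating it gives total time $q^{O(\rho\sqrt d)}\operatorname{poly}(n)$. □

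## 6 Decomposing tensors with one full-rank component

### 6.1 The decomposition algorithm

*Proof of Theorem 1.3.* Let $\mathcal L$ be the span of the slices, so $\dim\mathcal L=r$. The rank of $T$ is the least number of rank-one matrices whose span contains $\mathcal L$. Hence $\operatorname{rank}T=r$ exactly when $\mathcal L$ has a basis of rank-one matrices. Such a basis gives two components, and a linear system gives the third.

We build the basis one matrix at a time. While it is incomplete, choose a nonzero linear functional $f$ on $\mathcal L$ that vanishes on the matrices found so far. If $\mathcal L$ is spanned by rank-one matrices, then the affine space $\{X\in\mathcal L:f(X)=1\}$ contains one. Any such matrix is independent of the previous ones. Finding it is a MinRank instance with $d=r-1$ and $\rho=1$. Thus $r$ calls to Theorem 1.2 suffice, with repetition over finite fields to reduce the error.

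Finally, suppose that $T=\sum_ju_j\otimes v_j\otimes w_j$ with the $v_j$ linearly independent. The slices along that mode then span the same space as the matrices $u_jw_j^T$, so the algorithm succeeds. □

### 6.2 Optimality of the exponents

By the sparsification lemma [IPZ01], the randomized Exponential Time Hypothesis gives $\gamma>0$ such that 3-SAT with $m$ clauses has no randomized algorithm running in time $O(2^{\gamma m})$.

*Proof of Theorem 1.4.* We first encode a formula by equations. For each Boolean variable, impose $x(1-x)=0$. For each clause, let $\phi_1,\phi_2,\phi_3$ be affine forms that vanish exactly when the corresponding literals are true. Introduce new unknowns $y_1,y_2$, and impose
$$y_1\phi_1=y_2\phi_2=(1-y_1-y_2)\phi_3=0 .$$
This gives a system
$$f_\alpha(x)\,g_\alpha(x)=0\qquad(\alpha\in[s])\tag{4}$$
with $f_\alpha,g_\alpha$ affine. It has $s\le6m$ equations and $\nu\le6m$ unknowns. Over any field, it is solvable exactly when the formula is satisfiable.

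**Item 1.** Take enough disjoint copies of the cube $\{0,1\}^\rho$ to have $s$ edges. This needs $a\le2s/\rho+2^\rho$ vertices. Assign the equations to distinct edges. Consider
$$M=\begin{pmatrix}I_\rho&B\\C&D\end{pmatrix},$$
where the rows and columns of $D$ are indexed by the vertices. If the edge of equation $\alpha$ joins $u$ and $v$, with $u_l=1$ and $v_l=0$, put
$$C_{ul}=f_\alpha(x),\qquad B_{lv}=g_\alpha(x),\qquad D_{uv}=0.$$
The remaining entries of $B$ and $C$ are zero, and the remaining entries of $D$ are new variables.

For this edge, a term $C_{ul'}B_{l'v}$ can be nonzero only if $u_{l'}=1$ and $v_{l'}=0$, which forces $l'=l$. Hence $(CB)_{uv}=f_\alpha g_\alpha$. Since $\operatorname{rank}M\le\rho$ means $D=CB$, the instance is solvable exactly when (4) is.

The instance has $d\le a^2+6m$ variables. For fixed $\rho$ and large $m$ this gives $\rho\sqrt d\le13m$, so any $\eta<\gamma/13$ works.

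**Item 2.** Homogenize using a coordinate with index $0$, and take a second copy $x'$ of the unknowns. Let $b_1,\dots,b_\sigma$ be the bilinear forms $f_\alpha(x)g_\alpha(x')$ and $x_ix'_0-x_0x'_i$. Then (4) is solvable exactly when these forms have a common zero with $x_0x'_0\ne0$.

Consider square matrices indexed by $\{0,\dots,\nu\}\sqcup\{*\}\sqcup\{\hat1,\dots,\hat\sigma\}$. Call the block on $\{0,\dots,\nu\}$ the *core*, and view each $b_\alpha$ as a linear function of the core. Define
$$\mathcal L=\{X:\ X_{0*}=X_{*0}=0,\quad b_\alpha(X)=X_{\hat\alpha*}+X_{*\hat\alpha}\ \text{ for all }\alpha\}.$$
A rank-one matrix in $\mathcal L$ with $X_{00}\ne0$ has zero row $*$ and zero column $*$, so it gives a solution of (4). Conversely, every solution gives such a matrix, supported on the core.

We claim that the hyperplane $\mathcal L_0=\{X\in\mathcal L:X_{00}=0\}$ is always spanned by rank-one matrices. Write $c_{ij}=\sum_\alpha b_\alpha(e_ie_j^T)\,e_{\hat\alpha}$. For core indices $i,j$, the space $\mathcal L_0$ contains
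$$(e_i+c_{ij})(e_j+e_*)^T\ \ (i\ne0),\qquad(e_0+e_*)(e_j+c_{0j})^T\ \ (j\ne0),\qquad(e_{\hat\alpha}+e_*)(e_*-e_{\hat\alpha})^T .$$
Given $X\in\mathcal L_0$, use the first two families to clear its core. The constraints now say $X_{\hat\alpha*}=-X_{*\hat\alpha}$, and the third family clears these entries. What remains is supported on entries that occur in no constraint, and their matrix units lie in $\mathcal L_0$. This proves the claim.

Therefore $\mathcal L$ has a rank-one basis exactly when the formula is satisfiable. Take a tensor whose slices form a basis of $\mathcal L$. Since $r=\dim\mathcal L=O(m^2)$, Item 2 follows for sufficiently small $\eta$. □

## A Estimates for Theorem 1.1

Throughout, $x=\rho/\sqrt d$.

**Lemma A.1.** $\mathrm{PP}(d,\rho)\le(1+340x)^d$.

*Proof.* Put $c=\pi\sqrt{2/3}$. For every $\tau>0$, the number of Young diagrams with at most $d$ cells is at most
$$e^{\tau d}\prod_{i\ge1}(1-e^{-\tau i})^{-1}\le\exp\Big(\tau d+\frac{\pi^2}{6\tau}\Big).$$
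At $\tau=\pi/\sqrt{6d}$, the right side equals $e^{c\sqrt d}$.

Fix an integer $h\ge1$ and put $\ell=1+\lfloor\rho/h\rfloor$, so that $h\ell>\rho$. For $s=1,\dots,h$, the cells of a filling with entry less than $s\ell$ form a Young diagram. These $h$ diagrams, together with the residues of the entries modulo $\ell$, determine the shape and the filling. Hence
$$\mathrm{PP}(d,\rho)\le e^{ch\sqrt d}\big(1+\lfloor\rho/h\rfloor\big)^d .$$

- If $x\le1$, take $h=\rho+1\le2\rho$. The bound is at most $(e^{2cx})^d\le(1+e^{2c}x)^d$, by convexity.
- If $x>1$, take $h=\lceil\sqrt d\rceil\le2\sqrt d$. The bound is at most $\big(e^{2c}(1+x)\big)^d\le(2e^{2c}x)^d$.

Since $2e^{2c}<340$, the lemma follows. □

**Lemma A.2.** $N(d,\rho)\ge(1+x/5)^d$.

*Proof.* The complex $(\rho+a)\times(\rho+b)$ matrices of rank at most $\rho$ form a variety of codimension $ab$ and degree
$$\prod_{i=1}^a\prod_{j=1}^b\Big(1+\frac{\rho}{i+j-1}\Big);$$
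see [Har92, Example 19.10]. A generic affine space of dimension $ab$ meets it in exactly this many points, and contains no matrix of smaller rank. The function $h\mapsto\log(1+\rho/h)$ is convex, and the mean of $i+j-1$ is $(a+b)/2$. Therefore
$$N(ab,\rho)\ge\Big(1+\frac{2\rho}{a+b}\Big)^{ab}.\tag{5}$$
Block diagonal sums of instances in disjoint variables give
$$N(d_1+d_2,\rho_1+\rho_2)\ge N(d_1,\rho_1)\,N(d_2,\rho_2),\qquad\text{where }N(b,0)=1 .$$

Write $d=a^2+b$ with $a=\lfloor\sqrt d\rfloor$ and $0\le b\le2a$. If $b=0$, then (5) gives $N(d,\rho)\ge(1+x)^d$. Now suppose $b\ge1$.

- If $\rho\ge2$, split $\rho=\rho_1+\rho_2$ with $\rho_1,\rho_2\ge\rho/3$. Apply (5) to the pairs $(a,a)$ and $(1,b)$. Since $b+1\le3a$,
$$N(d,\rho)\ge\Big(1+\frac{\rho}{3a}\Big)^{a^2}\Big(1+\frac{2\rho}{9a}\Big)^{b}\ge(1+x/5)^d .$$
- If $\rho=1$, take $\rho_2=0$. Since $a^2\ge d/3$ and $x\le1$,
$$N(d,1)\ge(1+1/a)^{a^2}\ge(1+x)^{d/3}\ge(1+x/5)^d .$$

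□
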